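# Every mergeable cardinality sketch can estimate arbitrary set expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mergeable sketches such as HyperLogLog are built to estimate the cardinalities of unions. Intersections, differences, and other expressions in $k$ sets reduce to unions by inclusion-exclusion, but the usual error bound then grows exponentially with $k$. This paper shows that the exponential loss is avoidable for every mergeable sketch, without changing the stored data. If single cardinalities can be estimated with relative error $\varepsilon$, every set expression can be estimated with error $O(\varepsilon\sqrt{\log k})$ relative to the union. For a sketch of $s$ bits the error is also $O(\varepsilon\sqrt{\log s})$, whatever the number of sets. The method pads the sketches with a suitably distributed number of dummy elements. The factor $\sqrt{\log k}$ is optimal for inclusion-exclusion in the worst case. In addition, a sharp inequality for the Fisher information bounds the asymptotic error of joint maximum likelihood estimation independently of $k$.

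## 1 Introduction

Distinct counts over distributed data are usually computed from mergeable sketches. Each site summarizes its own set, and the summaries combine into a summary of the union. Probabilistic counting [1], linear counting [2], HyperLogLog [3], and SetSketch [4] all work in this way, and the class has also been studied as a whole [5].

Many queries are not unions. They ask for the elements that occur in all of $k$ sets, in some but not in others, or in exactly $j$ of them. The known general solutions use sketches that can recognize an individual element across sets. Examples are two-level hash sketches [6], samples of hash values [7, 8], and real-valued registers [9, 10]. Compact sketches discard this information, and poor accuracy for operations other than unions is regarded as a main limitation of HyperLogLog [8].

The conventional method that applies to all mergeable sketches is inclusion-exclusion. It adds up $2^k$ noisy terms, and even its approximate versions need exponentially many terms in $\sqrt k$ [11]. For two sets, likelihood methods do better [12, 13]. Ertl [13] derived the joint likelihood of two HyperLogLog sketches and left open whether estimation from more than two is feasible, expecting exponential effort. To our knowledge, no error bound that is even polynomial in $k$ was known for mergeable sketches in general.

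This raises a basic question. Is the support of set expressions a feature that has to be designed into a sketch, or does it already follow from the ability to merge and count? We show that it follows.

### 1.1 Outline

Section 2 defines mergeable sketches and set expressions. Section 3 analyzes inclusion-exclusion and derives a correction of the single-sketch estimator. This gives the main result, Theorem 1, which bounds the error for all sketches, all expressions, and all fixed input sets. Theorem 2 shows that the remaining factor $\sqrt{\log k}$ cannot be removed from this approach. We also determine how many estimator calls a generic method needs for an intersection. Section 4 turns to maximum likelihood estimation and proves a sharp bound that does not depend on $k$ (Theorem 3). Section 5 lists open problems and Section 6 concludes. Three technical arguments are placed in the appendices.

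## 2 Mergeable sketches

### 2.1 Data element insertion

A *mergeable sketch* has a measurable state space $\mathcal L$ with a merge operation $\vee$. The operation is associative, commutative, and idempotent, and has a neutral element $0$. As usual we assume an ideal hash function $h$, which assigns independent and identically distributed states to the elements. A finite set $S$ is represented by
$$\sigma(S)=\bigvee_{u\in S}h(u).$$

For HyperLogLog the states are register vectors, $\vee$ is the register-wise maximum, and $h(u)$ has a single nonzero register. We do not assume any register structure. The state could equally be the linear span or the convex hull of random vectors. A sketch has *$s$ bits* if $|\mathcal L|\le2^s$ for an integer $s\ge1$. If $\mathcal L$ is infinite, we set $s=\infty$.

Write $\|X\|=(\mathbb EX^2)^{1/2}$. An estimator $G:\mathcal L\to\mathbb R$ has *relative error $\varepsilon$ up to $Y$* if
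$$\|G(\sigma(S))-|S|\|\le\varepsilon|S|\qquad\text{for }1\le|S|\le Y.\tag{1}$$
It may be biased, and no smoothness or monotonicity is required.

A *dummy element* is an independent draw from the distribution of $h(u)$. Dummy elements can be merged into a copy of a sketch at query time.

### 2.2 Set expressions

Let $S_1,\dots,S_k$ be fixed sets, sketched with the same hash function. Let $U$ be their union and $n=|U|$. The *type* of $u\in U$ is $T(u)=\{j:u\in S_j\}$, and for $R\subseteq U$ we put $T(R)=\bigcup_{u\in R}T(u)$.

A set expression selects certain types. More generally, let $f$ map the subsets of $\{1,\dots,k\}$ to $[0,1]$, with $f(\emptyset)=0$. We want to estimate
$$n_f=\sum_{u\in U}f(T(u))\tag{2}$$
from $\sigma(S_1),\dots,\sigma(S_k)$. In Iverson bracket notation, the intersection corresponds to $f(T)=[\,|T|=k\,]$.

For $B\subseteq\{1,\dots,k\}$ let $S_B=\bigcup_{j\in B}S_j$, $n_B=|S_B|$, and $d_B=n-n_B$. The sketch $\sigma(S_B)$ is available by merging.

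## 3 Estimation by inclusion-exclusion

### 3.1 Derivation of the conventional estimator

Define coefficients and a linear functional by
$$c_B=-\sum_{A\subseteq B}(-1)^{|B\setminus A|}f(A^c),\qquad\Lambda(\varphi)=\sum_Bc_B\,\varphi(B).\tag{3}$$
Since $|c_B|\le2^{|B|}$, we have $\sum_B|c_B|\le3^k$.

The functions $\chi_T(B)=[T\cap B=\emptyset]$ satisfy $\chi_T\chi_{T'}=\chi_{T\cup T'}$. Möbius inversion of (3) gives
$$\Lambda(\chi_T)=\sum_{B\subseteq T^c}c_B=-f(T).\tag{4}$$
In particular, $\Lambda$ vanishes on constants. Because $[u\in S_B]=1-\chi_{T(u)}(B)$, it follows that
$$n_f=\sum_Bc_B\,n_B.\tag{5}$$
The conventional estimator replaces $n_B$ in (5) by $G(\sigma(S_B))$.

### 3.2 Limitations of the conventional estimator

For the intersection all coefficients are $\pm1$. The triangle inequality bounds the error by $2^k\varepsilon n$, and uncorrelated errors could still add up to order $2^{k/2}\varepsilon n$.

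Accuracy of the union estimates alone cannot prevent this. Appendix C exhibits two families of sets whose unions all agree up to a relative error of $2^{-\Omega(\sqrt k)}$, while their intersections differ by a constant fraction of the union. A positive result must therefore use the symmetry of the hash values.

### 3.3 Corrections to the conventional estimator

Suppose first that we could pad every $S_B$ to exactly the same size $y\ge n$. Let $h'_1,h'_2,\dots$ be dummy elements. After averaging over them, the error of the estimate would be
$$Z_y(B)=\mathbb E\big[G(\sigma(S_B)\vee h'_1\vee\dots\vee h'_{y-n_B})\,\big|\,h\big]-y.\tag{6}$$
By (1) and Jensen's inequality, $\|Z_y(B)\|\le\varepsilon y$ for $y\le Y$. These errors are not amplified by inclusion-exclusion.

**Lemma 1.** *Assume (1), and let $y$ be a positive integer with $4n\le y\le Y$. Then*
$$\|\Lambda(Z_y)\|\le\varepsilon\sqrt{n_f\,y}+2\varepsilon n,\qquad\|\Lambda(\chi_TZ_y)\|\le\varepsilon y\quad\text{for all }T.\tag{7}$$

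*Proof.* We use the Hoeffding decomposition [14] of a symmetric, square-integrable function of independent and identically distributed variables:
$$G(h_1\vee\dots\vee h_y)-y=\sum_{R\subseteq\{1,\dots,y\}}g_{|R|}(h_R).$$
The summands are orthogonal, and conditioning on some of the variables keeps exactly those summands that involve no other variable. With $v_r=\binom yr\|g_r\|^2$, (1) gives $\sum_{r\ge0}v_r\le\varepsilon^2y^2$. Applying the decomposition to (6) yields
$$Z_y(B)=\sum_{R\subseteq U}g_{|R|}(h(R))\prod_{u\in R}\big(1-\chi_{T(u)}(B)\big).$$
The functions $g_r$ do not depend on $B$, because all padded sets have the same size. Hence, by (4),
$$\Lambda(\chi_TZ_y)=\sum_{R\subseteq U}\gamma_T(R)\,g_{|R|}(h(R)),\qquad\gamma_T(R)=-\sum_{R'\subseteq R}(-1)^{|R'|}f(T\cup T(R')).\tag{8}$$

We have $|\gamma_T(\emptyset)|\le1$. For $|R|=r\ge1$, half of the signs in $\gamma_T(R)$ are positive and half are negative, so $|\gamma_T(R)|\le2^{r-1}$. Orthogonality and $\binom nr/\binom yr\le(n/y)^r$ give
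$$\|\Lambda(\chi_TZ_y)\|^2\le v_0+\sum_{r\ge1}4^{r-1}(n/y)^rv_r\le\varepsilon^2y^2.$$

For $T=\emptyset$ we have $\gamma_\emptyset(\emptyset)=0$ and $\gamma_\emptyset(\{u\})=f(T(u))$. Therefore
$$\|\Lambda(Z_y)\|^2\le\frac{n_f}{y}v_1+\frac{4n^2}{y^2}\sum_{r\ge2}v_r\le\varepsilon^2(n_f\,y+4n^2).\qquad\square$$

Exact padding is impossible, since the $n_B$ are unknown. Instead we insert a random number of dummy elements, with a distribution so smooth that a shift by $n_B$ hardly matters. Dummy elements have been used before to obtain privacy [15] and to attack sketches [16]. The distribution below is a discrete form of the classical construction of smooth cutoff functions by convolving boxes of decreasing width [17, Section 1.3].

Assume for now that a positive integer $N\ge n$ is known. Set
$$J=\min(k,\,3s^3,\,N+1),\qquad H=\sum_{i=1}^J\frac1i\le1+\log J,\qquad Y=16HN.\tag{9}$$
Let $a_1=\lceil8HN\rceil$ and $a_i=\lceil8N/i\rceil$ for $2\le i\le J$. Let $V_1,\dots,V_J$ be independent, with $V_i$ uniform on $\{1,\dots,a_i\}$. The *padded estimator* is
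$$\tilde G(x)=\mathbb E\big[G(x\vee h'_1\vee\dots\vee h'_\tau)-\tau\big],\qquad\tau=4N+V_1+\dots+V_J.\tag{10}$$
Since $J\le2N$, we have $\tau\le16HN-4N+J\le Y-N$. All padded sets thus have at most $Y$ elements.

Let $\nabla\varphi_y=\varphi_y-\varphi_{y-1}$ denote the backward difference of a sequence. Telescoping gives $\mathbb E\nabla\varphi_{y+V_i}=(\varphi_{y+a_i}-\varphi_y)/a_i$. Using this for $i=1,\dots,j$ shows that, for $0\le j\le J$,
$$\mathbb E\nabla^j\varphi_{y+\tau}=\sum_{4N\le t\le Y-N}p_j(t)\,\varphi_{y+t}\tag{11}$$
with fixed weights satisfying $\sum_t|p_j(t)|\le\prod_{i\le j}2/a_i$. For $j\ge1$ this product is at most $j!/(H(4N)^j)$, and so
$$\binom nj\sum_t|p_j(t)|\le\frac{4^{-j}}H\qquad(1\le j\le J).\tag{12}$$

### 3.4 Padded estimation algorithm

The new estimator is ordinary inclusion-exclusion applied to $\tilde G$:
$$\hat n_f=\sum_Bc_B\,\tilde G(\sigma(S_B)).\tag{13}$$
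The same $\tilde G$ serves all expressions. If $J<\min(k,N+1)$, we first clip $G$ to $[0,Y]$, which preserves (1). Algorithm 1 evaluates the expectation in (10) by $L$ repetitions. The choice of $L$ is discussed in Section 3.7.

**Algorithm 1.** Estimation of a set expression from sketches $x_1,\dots,x_k$.

```
function EstimateExpression(x_1, ..., x_k, f)
    z ← 0
    for all B with c_B ≠ 0 do
        x ← merge of all x_j with j ∈ B
        repeat L times
            τ ← 4N + V_1 + ... + V_J              ▷ see (10)
            x' ← x merged with τ new dummy elements
            z ← z + c_B · (G(x') − τ) / L
    return z
```

### 3.5 Estimation error

**Theorem 1.** *Consider any mergeable sketch with an estimator of relative error $\varepsilon$ up to $Y$, where $H$ and $Y$ are given by (9). For all sets $S_1,\dots,S_k$ whose union has at most $N$ elements, and for every $f$,*
$$\|\hat n_f-n_f\|\le4\varepsilon\sqrt{HN\,n_f}+20\varepsilon N.\tag{14}$$

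The error is thus at most $24\varepsilon N\sqrt{1+\log\min(k,3s^3)}$. If $n_f\le N/H$, it is at most $24\varepsilon N$.

*Proof.* By (6) and (10),
$$\tilde G(\sigma(S_B))-n_B=\mathbb E_\tau\,Z_{n+\tau-d_B}(B).$$
We expand the shift by $d_B$ with the identity
$$(1-x)^d=\sum_{j<J}\binom dj(-x)^j+(-x)^J\sum_{l=J}^d\binom{l-1}{J-1}(1-x)^{d-l}.\tag{15}$$
To verify (15), expand the left side over the subsets of $\{1,\dots,d\}$, and group the subsets with at least $J$ elements by their $J$th smallest element $l$.

Now substitute $x=\nabla$, so that $1-x$ is the backward shift, and take $d=d_B$. Together with (5) and (11) this gives
$$\hat n_f-n_f=\sum_{j<J}(-1)^j\sum_tp_j(t)\,\Lambda\!\left(\binom{d_B}jZ_{n+t}(B)\right)+(-1)^J\Lambda(\rho),\tag{16}$$
where
$$\rho(B)=\sum_tp_J(t)\sum_{l=J}^{d_B}\binom{l-1}{J-1}Z_{n_B+l+t}(B).\tag{17}$$
All indices of $Z$ lie in $[4N,Y]$.

*The term $j=0$.* The weights $p_0$ form a probability distribution. By the first bound in (7), this term has norm at most
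$$\varepsilon\sqrt{n_fY}+2\varepsilon N=4\varepsilon\sqrt{HNn_f}+2\varepsilon N.$$

*The terms $1\le j<J$.* The number $\binom{d_B}j$ counts the $j$-subsets of $U$ that avoid $S_B$. Thus
$$\binom{d_B}j=\sum_{Q\subseteq U,\ |Q|=j}\chi_{T(Q)}(B).$$
By the second bound in (7) and by (12), the $j$th term has norm at most $4^{-j}\varepsilon Y/H=16\cdot4^{-j}\varepsilon N$. These terms contribute at most $\frac{16}3\varepsilon N$ in total.

*The remainder.* We claim that $\|\Lambda(\rho)\|\le12\varepsilon N$ in each of the three cases of (9).

- If $J=N+1$, the inner sum in (17) is empty.
- If $J=k$, use $\sum_{l=J}^d\binom{l-1}{J-1}=\binom dJ$ and (12) to get $\|\rho(B)\|\le16\cdot4^{-k}\varepsilon N$. Since $\sum_B|c_B|\le3^k$, we obtain $\|\Lambda(\rho)\|\le16(3/4)^k\varepsilon N\le12\varepsilon N$.
- If $J=3s^3<\min(k,N+1)$, the claim is proved in Appendix A.

As $2+\frac{16}3+12<20$, (14) follows. $\square$

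One may always ignore the size of the sketch and take $J=\min(k,N+1)$. Then nothing is clipped, and $\hat n_f$ is exactly unbiased whenever $G$ is unbiased up to $Y$.

The bound $N$ need not be known in advance.

**Corollary 1.** *Let $H^*=1+\log\min(k,3s^3)$. There is an estimator of $n_f$ that uses only the $k$ sketches and has root-mean-square error $O(\varepsilon n\sqrt{H^*})$ whenever $n\ge1$ and (1) holds up to $96H^*n$.*

*Proof.* Let $\hat n=G(\sigma(U))$. Take for $N$ the smallest power of two that is at least $\max(1,2\hat n)$, and clip the resulting $\hat n_f$ to $[0,N]$.

If $|\hat n-n|\le n/2$, then $N$ is one of at most three powers of two in $[n,6n)$. The squared error is then at most the sum of the squared errors for these fixed values, and Theorem 1 applies to each of them.

Otherwise the error is at most $\max(n,N)\le4n+4|\hat n-n|\le12|\hat n-n|$. This case contributes at most $144\varepsilon^2n^2$ to the mean squared error. $\square$

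### 3.6 Lower bound on the estimation error

The factor $\sqrt{\log k}$ comes from the total width $\sum_ia_i$ of the padding. No other correction of the single-sketch estimator can avoid it.

**Theorem 2.** *There is a constant $C$ with the following property. For $0<\varepsilon\le1$ and $k\ge e^{C/\varepsilon^2}$, there are $k$ sets and a mergeable sketch with relative error $\varepsilon$ for all cardinalities such that, for every function $G':\mathcal L\to\mathbb R$, some set expression $f$ has*
$$\Big\|\sum_Bc_B\,G'(\sigma(S_B))-n_f\Big\|\ge\frac n6.$$

The proof is in Appendix B. For $\varepsilon=\sqrt{C/\log k}$ the bound is $\Omega(\varepsilon n\sqrt{\log k})$. Hence the factor in Theorem 1 cannot be replaced by $o(\sqrt{\log k})$ uniformly in $\varepsilon$.

Together, the two theorems determine how many sets inclusion-exclusion can handle for all sketches with error, say, $n/10$. As $\varepsilon\to0$, this number is $\exp(\Theta(\varepsilon^{-2}))$.

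### 3.7 Performance

Take $J=\min(k,N+1)$. Given the sketches, the repetitions in Algorithm 1 are independent. Each value $G(x')-\tau$ has mean squared error at most $\varepsilon^2Y^2$ as an estimate of $n_B$. Simulation therefore adds at most $\varepsilon^2Y^2\sum_Bc_B^2/L$ to the mean squared error. With $L=\lceil H^2\sum_Bc_B^2\rceil$, the bound (14) is preserved up to a constant factor. This remains true for a randomized $G$, because Theorem 1 applies to its mean.

Call a method *generic* if it accesses the sketches only by merging them, inserting dummy elements, and calling a possibly randomized estimator.

**Proposition 1.** *Fix $0<\varepsilon\le1/2$. A generic method can estimate the intersection of $k$ sets with the error (14), up to a constant factor, using $\exp(O(\sqrt k\log k))$ calls. Conversely, a generic method that has error at most $N/50$ with probability $2/3$, for all sketches and estimators of relative error $\varepsilon$, needs $\exp(\Omega(\sqrt k))$ calls.*

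The proof is in Appendix C. For generic methods, then, the large effort anticipated in [13] is unavoidable, although a large error is not.

## 4 Maximum likelihood estimation

### 4.1 Poisson model

Let $\mathcal L$ be finite, and let $\pi$ be the distribution of $h(u)$. Following [13], we assume that the numbers of elements of the nonempty types $T$ are independent Poisson variables with rates $\lambda_T>0$. Put $\lambda=\sum_T\lambda_T$. The quantity to be estimated is $\sum_Tf(T)\lambda_T$.

Let $\mathbf I$ be the Fisher information matrix of the $k$ sketches with respect to these $2^k-1$ rates, and regard $f$ as a vector. The Cramér–Rao bound for our quantity is $f^{\mathsf T}\mathbf I^{-1}f$. For a sketch with many independent and identically distributed registers, this is the asymptotic variance of the joint maximum likelihood estimator.

We compare it with the Fisher information $I(y)$ of a single sketch about its Poisson rate $y$.

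### 4.2 Estimation error

In the Cramér–Rao setting an estimator may depend on the true rates. The exact padding of Lemma 1 is therefore available, and the dependence on $k$ disappears.

**Theorem 3.** *For every finite mergeable sketch with $I(4\lambda)>0$, the matrix $\mathbf I$ is invertible, and for every $k$ and every $f$,*
$$f^{\mathsf T}\mathbf I^{-1}f\le\frac1{4I(4\lambda)}.\tag{18}$$
*The inequality is sharp. For linear counting and any $\lambda$, the right side is the supremum of the left side over $k$, $f$, and the rates with sum $\lambda$.*

If a single cardinality has relative standard error $\varepsilon$, in the sense that $I(y)=1/(\varepsilon y)^2$, then every set expression has standard error at most $2\varepsilon\lambda$. For HyperLogLog with $m$ registers and intermediate cardinalities, this is about $2.1\lambda/\sqrt m$ for any number of sets.

*Proof.* For a function $F$ of a Poisson process with intensity $\nu$, let $D_zF$ be the change caused by adding the point $z$. If $F$ is square-integrable, then [18, Theorem 1.1]
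$$\operatorname{Var}F=\sum_{r\ge1}\frac1{r!}\int(\mathbb ED_{z_1}\cdots D_{z_r}F)^2\,d\nu^r.\tag{19}$$
For bounded $F$ on a finite space, differentiating the Poisson probabilities also gives $\partial\,\mathbb EF/\partial\nu(z)=\mathbb ED_zF$.

Set $y=4\lambda$. Let $G$ be the score of a single sketch at rate $y$, divided by $I(y)$. Its variance is $1/I(y)$, and its mean has derivative $1$ with respect to the rate. Define, at rate $y$,
$$\kappa_r(x_1,\dots,x_r)=\mathbb ED_{x_1}\cdots D_{x_r}G,\qquad v_r=\frac{y^r}{r!}\int\kappa_r^2\,d\pi^r.$$
Then $\sum_{r\ge1}v_r=1/I(y)$ and $\int\kappa_1\,d\pi=1$.

Let $G_B(x)$ be the mean of $G$ after inserting into $x$ a Poisson number of dummy elements with mean $y-\sum_{T\cap B\ne\emptyset}\lambda_T$. We keep these functions fixed when differentiating, and put
$$F=\sum_Bc_B\,G_B(\sigma(S_B)).$$
This is a function of the Poisson process of pairs $(x,T)$ of hash value and type, whose intensity is $\pi(x)\lambda_T$. Adding the point $(x,T)$ inserts $x$ into $\sigma(S_B)$ exactly when $T\cap B\neq\emptyset$. Every padded sketch has rate $y$, so
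$$\mathbb ED_{(x_1,T_1)}\cdots D_{(x_r,T_r)}F=\gamma(T_1,\dots,T_r)\,\kappa_r(x_1,\dots,x_r),\qquad\gamma=\Lambda\Big(\prod_{i=1}^r(1-\chi_{T_i})\Big).$$
As in (8), $\gamma(T)=f(T)$ and $|\gamma(T_1,\dots,T_r)|\le2^{r-1}$. Hence $\partial\,\mathbb EF/\partial\lambda_T=f(T)$, and (19) gives
$$\operatorname{Var}F=\sum_{r\ge1}\frac{v_r}{y^r}\sum_{T_1,\dots,T_r}\lambda_{T_1}\cdots\lambda_{T_r}\,\gamma(T_1,\dots,T_r)^2\le\sum_{r\ge1}\frac{v_r}4=\frac1{4I(y)}.\tag{20}$$

The covariance of $F$ with the joint score vector is $f$. By the Cauchy–Schwarz inequality, $(b^{\mathsf T}f)^2\le\operatorname{Var}F\cdot b^{\mathsf T}\mathbf Ib$ for every vector $b$. As this holds for every admissible $f$, the matrix $\mathbf I$ is invertible. Choosing $b=\mathbf I^{-1}f$ proves (18).

For sharpness, note that the bits of linear counting are independent and identically distributed, so it suffices to consider one bit. The joint state then has $2^k$ values. The $2^k-1$ linearly independent scores therefore span all functions of mean zero, which implies $\operatorname{Var}F=f^{\mathsf T}\mathbf I^{-1}f$.

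Take $f(T)=[\,|T|\text{ is odd}\,]$. Give the singleton types equal rates, and give all other types a total rate of $\lambda/k$. For distinct singletons $T_1,\dots,T_r$ we have $\gamma=2^{r-1}$. As $k\to\infty$, the $r$th term of (20) therefore tends to its upper bound $v_r/4$, and the sum tends to $1/(4I(y))$. $\square$

## 5 Future work

Theorem 2 concerns estimators of inclusion-exclusion form. We do not know whether some other estimator achieves error $O(\varepsilon n)$ for all sketches and all $k$, as Theorem 3 suggests. For inclusion-exclusion itself, the exact worst-case error remains open when $\log k$ is much smaller than $\varepsilon^{-2}$.

Our results describe the information that sketches contain. The constants in Theorem 1 are not optimized, and Algorithm 1 is not practical for large $k$. By Proposition 1, a polynomial-time algorithm has to look inside the states. It would be useful to know which properties of a sketch make this possible.

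## 6 Conclusion

A sketch that can merge and count can also evaluate every set expression. The error relative to the union grows by at most $O(\sqrt{\log\min(k,s)})$, and the dependence on $k$ is optimal for inclusion-exclusion in the worst case. For maximum likelihood estimation, the asymptotic standard error is at most twice that of the union estimate when the relative accuracy of the sketch does not depend on the cardinality. Neither result requires any change to sketches that have already been recorded.

## Appendix A. The remainder for sketches of $s$ bits

Order the states by $x\le z$ if $x\vee z=z$. Since $\mathcal L$ is finite and has a least element, it is a lattice, and $[x\le z][x\le z']=[x\le z\wedge z']$. The following lemma adapts the random-order argument of Goaoc et al. [19].

**Lemma 2.** *If $|\mathcal L|\le2^s$, every function $G:\mathcal L\to[0,Y]$ can be written as $G(x)=\sum_zw_z[x\le z]$ with $\sum_z|w_z|\le2^{2s^3+s}Y$.*

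*Proof.* Fix $z$ and let $P=\{b:b<z\}$. With the convention $\bigwedge\emptyset=z$,
$$[x=z]=[x\le z]\prod_{b\in P}\big(1-[x\le b]\big)=\sum_{D\subseteq P}(-1)^{|D|}\Big[x\le\bigwedge D\Big].$$
It suffices to cancel all but $2^{2s^3}$ terms of this sum.

Let $A(x)=\{b\in P:b\ge x\}$, and order $P$ by a uniformly random linear order $\prec$. Consider states $x\ne x'$ with $A(x)\subseteq A(x')$ and $2s\le|A(x')|\le2|A(x)|$. The first $2s$ elements of $A(x')$ all avoid $A(x)$ with probability at most $4^{-s}$. There are fewer than $4^s$ such pairs, so we can fix an order for which this never happens.

Call $b\in P$ *redundant* for $D$ if $\bigwedge\{b'\in D:b'\succ b\}\le b$. If $D$ has a redundant element, add or remove the $\prec$-largest one. This changes neither the meet nor the largest redundant element, and it reverses the sign. All such terms therefore cancel.

Let $D=\{b_1\succ\dots\succ b_r\}$ have no redundant element, and put $x_i=b_1\wedge\dots\wedge b_i$. Then $b_i$ is the first element of $A(x_i)$, since an earlier one would be redundant. The elements $b_{i+1},\dots,b_{i+2s}$ belong to $A(x_{i+2s})$ and precede all of $A(x_i)$. By the choice of the order, $|A(x_{i+2s})|>2|A(x_i)|$.

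Since $|P|<2^s$, this forces $r\le2s^2$. At most $(|P|+1)^{2s^2}\le2^{2s^3}$ sets $D$ remain. $\square$

Now let $J=3s^3$ and $\theta_z=\Pr(h(u)\le z)$. By Lemma 2,
$$Z_{n_B+l+t}(B)=\sum_zw_z\,[\sigma(S_B)\le z]\,\theta_z^{\,l+t}-(n_B+l+t).$$
The last term is affine in $t$. Because $J\ge2$, (11) shows that it drops out of (17). Moreover, $[\sigma(S_B)\le z]=\chi_{T_z}(B)$ with $T_z=\{j:\sigma(S_j)\not\le z\}$.

Order $U$ arbitrarily. Grouping the $J$-subsets of $U\setminus S_B$ by their largest element gives
$$\sum_{l=J}^{d_B}\binom{l-1}{J-1}\theta^{l+t}=\theta^t\sum_{Q\subseteq U,\ |Q|=J}\chi_{T(Q)}(B)\prod_{u\le\max Q}\big(1-(1-\theta)\chi_{T(u)}(B)\big).$$
When expanded, the right side is a combination of functions $\chi_T$. Its absolute coefficients sum to at most $\binom nJ\theta^t(2-\theta)^n\le\binom nJ$, since $t\ge n$ and $\theta(2-\theta)\le1$. Multiplication by $\chi_{T_z}$ preserves this form. By (4) and (12), for every hash function,
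$$|\Lambda(\rho)|\le2^{2s^3+s}\,Y\,\frac{4^{-J}}H\le16N\cdot2^{-3s}.$$

It remains to bound $\varepsilon$ from below. Let $\pi(x)=\Pr(h(u)=x)$. A set of one element and a set of two elements both have state $x$ with probability at least $\pi(x)^2$. Also, $(G(x)-1)^2+(G(x)-2)^2\ge\frac12$. Thus (1) implies
$$5\varepsilon^2\ge\tfrac12\sum_x\pi(x)^2\ge2^{-s-1}.$$
For $s\ge1$ this gives $16\cdot2^{-3s}\le12\varepsilon$, and so $|\Lambda(\rho)|\le12\varepsilon N$.

## Appendix B. Proof of Theorem 2

Let $K=k-1$, $M=\lfloor(K-1)/2\rfloor$, and $w=20/K$. Each element receives a uniform tag in $[0,1]$. The sketch has three mergeable parts.

1. The set of all tags if there are fewer than $K$, and an overflow symbol otherwise.
2. An array of $M$ bits. Each element sets each bit independently with probability $1-e^{-w}$.
3. The tags of all marked elements. Each element is marked with probability $1/(4K)$, independently of everything else.

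*Accuracy.* A cardinality $y<K$ is read from the first part. After overflow, put $y_1=32K/\varepsilon^2$. We estimate the two summands of $y=\min(y,y_1)+(y-y_1)_+$ separately.

The fraction $q$ of zero bits has mean $e^{-wy}$ and variance at most $1/(4M)$. The map $q\mapsto-w^{-1}\log\max(q,e^{-wy_1})$ sends $e^{-wy}$ to $\min(y,y_1)$ and has Lipschitz constant $e^{wy_1}/w$. It estimates the first summand with error at most $Ke^{640/\varepsilon^2}/(40\sqrt M)$. This is at most $\varepsilon y/2$ if $C$ is large enough.

Let $X$ be $4K$ times the number of marked elements, and estimate the second summand by $(X-y_1)_+$. If $y\ge y_1/2$, the error is at most $\|X-y\|\le\sqrt{4Ky}\le\varepsilon y/2$. If $K\le y<y_1/2$, then $(X-y_1)_+\le(X-y)^2/(2y_1)$. The fourth central moment of the binomial distribution gives
$$\mathbb E(X-y)^4\le48K^2y^2+64K^3y\le112K^2y^2,$$
so the error is again at most $\varepsilon y/2$. This proves (1) for all cardinalities.

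*Failure of inclusion-exclusion.* Take pairwise disjoint sets with $|S_1|=\dots=|S_K|=1$ and $|S_k|=K$, so that $n=2K$. For $1\le j\le K$ let $f_j(T)=[k\notin T,\ |T|=j]$. Then $n_{f_1}=K$, and $n_{f_j}=0$ for $j\ge2$. By (3), only sets $B$ containing $k$ have nonzero coefficients.

With probability at least $1/2$, no element is marked. Condition on this event. For $k\in B$ the first part has overflowed and the third part is empty. The conditional mean of $G'(\sigma(S_B))$ is therefore a polynomial of degree at most $M$ in $e^{-wn_B}$, with coefficients independent of $B$. With $t_i=e^{iw}-1$ for $i=0,\dots,M$, it has the form
$$\sum_{i=0}^M\alpha_i(1+t_i)^{d_B}=\sum_{i=0}^M\alpha_i\sum_{T\subseteq\{1,\dots,K\}}t_i^{|T|}\chi_T(B).$$
By (4), the estimate for $f_j$ has conditional mean $\mu_j=-\binom Kj\sum_i\alpha_it_i^j$.

The polynomial
$$\Psi(t)=t\prod_{i=1}^M\big(1-t^2/t_i^2\big)=\sum_{j=1}^K\Psi_jt^j$$
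vanishes at $t_0,\dots,t_M$. Put $\beta_j=K\Psi_j/\binom Kj$, so that $\beta_1=1$. Then
$$\sum_j\beta_j\mu_j=0,\qquad\sum_j\beta_jn_{f_j}=K.$$

Since $t_i\ge iw$, the coefficients of $\Psi$ are bounded in absolute value by those of
$$t\prod_{i\ge1}\Big(1+\frac{t^2}{i^2w^2}\Big)=\frac w\pi\sinh\frac{\pi t}w.$$
Hence $|\Psi_j|\le(\pi K/20)^{j-1}/j!$. The geometric mean of $K-1,\dots,K-j+1$ is at least $((K-1)!)^{1/(K-1)}\ge K/e$, so $\binom Kj\ge K(K/e)^{j-1}/j!$. It follows that $|\beta_j|\le(e\pi/20)^{j-1}$ and $\sum_j|\beta_j|\le2$.

Thus $|\mu_j-n_{f_j}|\ge K/2$ for some $j$. Removing the conditioning leaves a root-mean-square error of at least $K/(2\sqrt2)\ge n/6$. $\square$

## Appendix C. Proof of Proposition 1

Both directions use polynomial approximation, in the manner of [11].

*Upper bound.* By [20], there is a polynomial $P:\{0,1\}^k\to[0,1]$ of degree $D=O(\sqrt{k\log(1/\varepsilon)})$ that approximates the AND function within $\varepsilon$. Identify types with their indicator vectors and put $f(T)=[1\in T]P(T)$. Then $n_f$ differs from the size of the intersection by at most $\varepsilon n$. By (3), $c_B=0$ for $|B|>D+1$, and $|c_B|\le2^{D+1}$ otherwise. With the choice of $L$ in Section 3.7, Algorithm 1 makes $\exp(O(D\log k))$ calls.

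*Lower bound.* Let $k$ be large and $D=\lfloor\sqrt k/4\rfloor$. Suppose that a polynomial $\sum_{b=0}^k\alpha_bp^b$ with $\sum_b|\alpha_b|\le2^D/10$ approximates $(1-p)^k$ within $0.1$ on $[0,\frac12]$. Its truncation to degree $D$ is then accurate within $0.15$. The truncation is bounded by $1.15$ and falls by at least $0.33$ between $0$ and $1/k$. Markov's inequality for polynomials bounds its derivative by $4.6D^2<0.33k$, a contradiction.

By the separation theorem in $C[0,\frac12]$, there is therefore a signed measure $\omega=\omega_+-\omega_-$ of total variation $1$ with
$$\int(1-p)^k\,d\omega\ge\frac1{10}+\frac{2^D}{10}\max_{0\le b\le k}\Big|\int p^b\,d\omega\Big|.$$
In particular, all these moments are at most $10\cdot2^{-D}$ in absolute value.

Let $N\ge4^k$ be even. For each sign, form a family of $k$ sets with $N/2$ common elements and
$$\Big\lfloor\frac N2\int(1-p)^{|T|}p^{k-|T|}\,d\omega_\pm\Big\rfloor$$
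further elements of each nonempty type $T$. Both unions have at most $N$ elements. The intersections differ by at least $N/20-1>N/25$. For $B\ne\emptyset$, the two values of $n_B$ are at least $N/2$ and differ by at most
$$\frac N2\Big|\int(1-p^{|B|})\,d\omega\Big|+2^k\le11\cdot2^{-D}N.$$

Use the sketch that stores all tags. Let the estimator return $|S|(1+\varepsilon\xi)$, with a new standard normal $\xi$ at each call. For any call, the answers under the two families have Kullback–Leibler divergence $O(4^{-D}/\varepsilon^2)$. By the chain rule and Pinsker's inequality, $\Omega(\varepsilon^24^D)$ calls are needed to distinguish the families with probability $2/3$. $\square$
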